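# An exact penalty algorithm with space dilation for convex programs without constraint qualification or coercivity, and the limits of black-box convergence

Claude

*Autonomous unpublished manuscript*

We give an exact penalty algorithm that minimizes a finite convex function on $R^n$ under a finite convex inequality, using function values and subgradients. Only feasibility is assumed. All accumulation points of the generated sequence are solutions, and one exists if and only if the problem is solvable. The penalty coefficient is eventually constant if and only if the problem has a solution and a Lagrange multiplier, and then the whole sequence converges. In general, subsequences cannot be avoided: for solvable problems with a feasible set of dimension $d$, a black-box method that always converges to a solution exists if and only if $d\in\{0,1,n\}$.

## 1. Introduction

We study the problem

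$$\text{minimize } f(x),\quad\text{subject to}\quad F(x)\le 0, \tag{1}$$

where $f,F:R^n\to R$ are convex. An oracle supplies $f(x)$, $F(x)$ and arbitrary subgradients $g_f(x)$, $g_F(x)$. Our only standing assumption is that $S=\{x:F(x)\le0\}$ is nonempty.

Pham [14, Theorem 3] proved two assertions about an exact penalty algorithm with space dilation. First, its penalty coefficient is eventually constant. Second, its iterates have accumulation points, all of which solve (1). He assumed that $f$ is coercive and that the Slater condition holds. The exact penalty bundle methods of Kiwiel [9], [10] also use the Slater condition. The recent penalty method of Lin and Zhang [12] assumes a nonempty bounded multiplier set, quadratic growth and piecewise smoothness.

Several methods dispense with the Slater condition, but those known to us need a substitute for it.

- Rockafellar's proximal method of multipliers [15] converges if there are a solution and a multiplier. Otherwise its primal-dual sequence is unbounded.
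- The constrained level methods of [11], [7] work on a given bounded set.
- The hierarchical methods of Cabot [6] and Solodov [17] need no multiplier, and approach the solution set when it is bounded.
- Convergence of the whole sequence in penalty schemes is obtained under further conditions linking the parameters to the growth of the constraint function; see Attouch, Czarnecki and Peypouquet [1].

We construct a different exact penalty algorithm, for which each assertion of Pham's theorem holds under a necessary and sufficient condition (Theorem 5). The penalty coefficient is eventually constant exactly when a solution and a multiplier exist, and in that case the whole sequence converges. The assertion about accumulation points holds for **every solvable problem**, even with an unbounded solution set and an infinite duality gap.

We then determine when the second assertion can be strengthened (Theorem 9). Consider the solvable problems with $\dim S=d$. If $d\in\{0,1,n\}$, an adaptive choice of parameters makes our whole sequence converge. If $2\le d\le n-1$, no deterministic or randomized method with a local oracle converges on all of them, even for coercive $f$, compact $S$ and Lipschitz gradients. Thus a black-box method converging on all solvable problems (1) in $R^n$ exists if and only if $n\le2$.

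To our knowledge, the guarantee under solvability alone and this dichotomy are new. The other assertions of Theorem 5 have counterparts for the methods listed above. The closest negative result is due to Zhang, Chen, Xu and Zhang [19]. They show that zero-respecting first-order methods cannot approximate the optimal value of a convex bilevel problem within a number of steps fixed in advance. That result does not exclude convergence on each individual problem.

We use Tikhonov regularization [18] and solve the subproblems by the ellipsoid method of Shor [16] and Nemirovski and Yudin [13]. It is classical that regularization closes a duality gap in an iterated limit; compare the limiting Lagrangians in [4]. The relation between exact penalties and multipliers is also classical [2]. Our additions are the penalty test and a rule for returning to earlier regularization weights. The negative results combine the idea of a resisting oracle [13] with a diagonal argument of the kind used in the theory of the solvability complexity index [8].

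Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 establishes the dichotomy, and Section 5 gives two examples.

We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, $f^*=\inf_S f$, and $X^*$ for the solution set. If $X^*\ne\emptyset$, then $x^*$ is its point of least norm and $D=|x^*|$. The origin plays the role of a starting point. A Lagrange multiplier is a number $\lambda\ge0$ such that $f+\lambda F\ge f^*$ on $R^n$. For a unit vector $\xi$, the operator of space dilation is $R_\beta(\xi)=I+(\beta-1)\xi\xi^T$.

## 2. Algorithm

For $c,\mu>0$ put

$$P(x,c)=f(x)+cF(x)_+,\qquad T(x;c,\mu)=P(x,c)+\mu|x|^2 .$$

Let $M(c,\mu,\nu)$ be a procedure that returns a point $y$ with

$$T(y;c,\mu)\le T(x;c,\mu)+\nu\quad\text{for all }x\in R^n. \tag{2}$$

An implementation is given below. The parameters of the algorithm are positive numbers $\mu_k$ satisfying

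$$\mu_1\le 1/2,\qquad \mu_{k+1}\le\mu_k^2. \tag{3}$$

The standard choice is $\mu_k=2^{-k!}$. We write $\nu_k=\mu_{k+2}$.

**Algorithm**

STEP 0. Set $c=2$, $k=1$, and $r_j=+\infty$ for all $j$. The output sequence $\{x^i\}$ is initially empty.

STEP 1. Compute $z=M(c,\nu_k,\nu_k)$.

STEP 2. If

$$F(z)\le\nu_k\quad\text{and}\quad |z|^2\le c, \tag{4}$$

set $c_k=c$, $z^k=z$ and go to Step 3. Otherwise replace $c$ by $c^2$ and return to Step 1.

STEP 3. For $j=1,\dots,k$ compute $y^{k,j}=M(2c_k,\mu_j,\nu_k)$. Whenever

$$|y^{k,j}|<r_j-\mu_j, \tag{5}$$

append $y^{k,j}$ to $\{x^i\}$ as a *term of level $j$*, and set $r_j=|y^{k,j}|$.

STEP 4. Increase $k$ by 1 and return to Step 1.

The point $y^{k,k}$ is always appended. An earlier level contributes again only if its record for the norm is improved by a definite amount.

**Procedure $M$.** Write $T=T(\cdot\,;c,\mu)$. A subgradient of $T$ at $x$ is $g_f(x)+2\mu x$, with $cg_F(x)$ added if $F(x)>0$. Let $g^0$ be this subgradient at the origin, let $e_l$ be the coordinate vectors, and put

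$$\rho=1+|g^0|/\mu,\qquad V=\max_{l,\pm}T(\pm n\rho e_l)-T(0)+|g^0|\rho .$$

We have $T(x)\ge T(0)-|g^0||x|+\mu|x|^2$, so the ball $|x|\le\rho$ contains the minimizer of $T$. This ball lies in the convex hull of the points $\pm n\rho e_l$. Hence the variation of $T$ on it is at most $V$.

Start from $u=0$, $B=\rho I$. At each step take $g\in\partial T(u)$ if $|u|\le\rho$, and $g=u$ otherwise. If $g=0$, return $u$. Otherwise set

$$\xi=\frac{B^Tg}{|B^Tg|},\qquad u\leftarrow u-\frac{B\xi}{n+1},\qquad B\leftarrow\frac{n}{\sqrt{n^2-1}}\,BR_\beta(\xi),\qquad \beta=\sqrt{\frac{n-1}{n+1}} .$$

For $n=1$ use bisection instead. After $N$ steps, the best point visited in the ball has a value within $Ve^{-N/(2n^2)}$ of the minimum [5, Theorem 2.4]. So (2) holds after

$$N=\lceil 2n^2\ln(2+V/\nu)\rceil \tag{6}$$

steps. Apart from the count of oracle calls in Corollary 6, our results use only property (2).

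## 3. Convergence of the algorithm

LEMMA 1. *Every iteration is finite, and $c_k=O(\nu_k^{-4})$. The sequence $\{c_k\}$ is eventually constant if and only if* (1) *has a solution and a Lagrange multiplier $\lambda$. In that case $c_k\le(\lambda+D^2+2)^2$.*

Proof. Fix $\bar x\in S$ and let $G=|g_f(0)|$, $\nu=\nu_k$. By (2), the point computed in Step 1 satisfies

$$f(0)-G|z|+cF(z)_++\nu|z|^2\le f(\bar x)+\nu|\bar x|^2+\nu .$$

Since $G|z|\le\nu|z|^2/2+G^2/(2\nu)$, we get

$$cF(z)_++\nu|z|^2/2\le A/\nu,\qquad A=|f(\bar x)-f(0)|+|\bar x|^2+1+G^2/2 .$$

Thus (4) holds whenever $c\ge2A/\nu^2$. Every iteration is therefore finite, and $c_k\le4A^2\nu_k^{-4}$.

Suppose that a solution and a multiplier $\lambda$ exist. Then $f(z)+\lambda F(z)_+\ge f^*$, and (2) with $x=x^*$ gives

$$(c-\lambda)F(z)_++\nu|z|^2\le\nu(D^2+1).$$

Hence (4) holds whenever $c\ge\lambda+D^2+1$. This proves the stated bound, and $c$ is squared only finitely often.

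Conversely, let $c_k=c$ for all large $k$. By (4), the sequence $\{z^k\}$ has an accumulation point $\bar z\in S$. Passing to the limit in (2) shows that $\bar z$ minimizes $P(\cdot,c)$. So $\bar z$ solves (1), and $0\in\partial f(\bar z)+c\,\partial(F_+)(\bar z)$. By the formula for the subdifferential of a maximum, there is $\lambda\in[0,c]$ with $\lambda F(\bar z)=0$ and $0\in\partial f(\bar z)+\lambda\partial F(\bar z)$. This $\lambda$ is a multiplier. ■

LEMMA 2. *For $j\le k$ and every $x\in S$,*

$$F(y^{k,j})\le2\mu_j,\qquad f(y^{k,j})\le f(x)+\mu_j(1+|x|^2). \tag{7}$$

*The sequence $\{x^i\}$ is infinite, $\limsup F(x^i)\le0$, and $\limsup f(x^i)\le f^*$.*

Proof. Write $y,z,c,\mu,\nu$ for $y^{k,j},z^k,c_k,\mu_j,\nu_k$. The second inequality in (7) follows directly from (2). Apply (2) to each of $y$ and $z$, with the other as the comparison point. Using (4), we obtain

$$P(y,c)+cF(y)_++\mu|y|^2\le P(z,c)+c\nu+c\mu+\nu,$$

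$$P(z,c)\le P(y,c)+\nu|y|^2+\nu. \tag{8}$$

Add these inequalities. Since $c\ge2$ and $\nu\le\mu/8$, we find $F(y)_+\le\mu+2\nu\le2\mu$.

Each iteration appends a point. Each level contributes only finitely many points, because of (5) and $r_j\ge0$. Hence the level of $x^i$ tends to infinity, and the remaining assertions follow from (7). ■

For a solvable problem, define

$$\omega(\delta)=f^*-\min\{f(x):|x-x^*|\le1,\ F(x)\le\delta\},\qquad\delta>0. \tag{9}$$

By compactness, $\omega(\delta)\downarrow0$ as $\delta\downarrow0$. If $\lambda$ is a multiplier, then $\omega(\delta)\le\lambda\delta$.

LEMMA 3. *Let $X^*\neq\emptyset$ and $\omega(\mu_{k+1})=o(\mu_k)$. Then*

$$\theta_k:=\frac{\omega(\mu_{k+1})+\omega(\nu_k)\mu_{k+1}^{-1/2}+\nu_k}{\mu_k}\to0,\qquad |y^{k,k}|^2\le D^2+O(\theta_k).$$

Proof. Write $\mu=\mu_k$, $\delta=\mu_{k+1}$, $\nu=\nu_k$, $c=c_k$, $y=y^{k,k}$, $z=z^k$. We have $\omega(\delta)=o(\mu)$, $\omega(\nu)=o(\delta)$, $\delta^{1/2}\le\mu$ and $\nu\le\mu^4$. Therefore $\theta_k\to0$.

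For $x\in R^n$ and $t>0$ let $\tau=1+|x-x^*|+F(x)_+/t$. The point $x^*+(x-x^*)/\tau$ satisfies the constraints that define $\omega(t)$. Convexity of $f$ then gives

$$f(x)\ge f^*-\omega(t)\bigl(1+|x-x^*|+F(x)_+/t\bigr). \tag{10}$$

Take $k$ so large that $\omega(\delta)\le1$. If $c\ge1/\delta$, then (10) with $x=y$, $t=\delta$ yields

$$P(y,2c)\ge f^*-\omega(\delta)(1+D+|y|).$$

If $c<1/\delta$, then (4) gives $|z|\le\delta^{-1/2}$ and $F(z)\le\nu$. Using (8), and then (10) with $x=z$, $t=\nu$, we get

$$P(y,2c)\ge f(z)-\nu(1+|y|^2)\ge f^*-\omega(\nu)(2+D+\delta^{-1/2})-\nu(1+|y|^2).$$

In both cases $P(y,2c)\ge f^*-(3+D)\theta_k\mu(1+|y|^2)$. On the other hand, (2) gives $P(y,2c)+\mu|y|^2\le f^*+\mu D^2+\nu$. Consequently

$$|y|^2\le D^2+\theta_k+(3+D)\theta_k(1+|y|^2),$$

which proves the lemma. ■

LEMMA 4. *Let $X^*\ne\emptyset$ and $c_k\to\infty$. Then the last term $u^j$ of level $j$ satisfies $|u^j|\le D+\mu_j$.*

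Proof. Fix $j$. By (2),

$$f(y^{k,j})+2c_kF(y^{k,j})_++\mu_j|y^{k,j}|^2\le f^*+\mu_jD^2+\nu_k .$$

The function $f+\mu_j|\cdot|^2$ is coercive. Hence $\{y^{k,j}\}_{k\ge j}$ is bounded and $F(y^{k,j})_+\to0$. Each accumulation point $\bar y$ is thus feasible and satisfies $f(\bar y)+\mu_j|\bar y|^2\le f^*+\mu_jD^2$. Since $f(\bar y)\ge f^*$, we have $|\bar y|\le D$.

After $u^j$ has been appended, test (5) always fails at level $j$. So $|u^j|-\mu_j\le|y^{k,j}|$ for all large $k$, and the assertion follows. ■

We can now prove the convergence theorem.

THEOREM 5. *Let $f,F:R^n\to R$ be convex, let $S\ne\emptyset$, and let* (3) *hold. Then:*

i) *Every accumulation point of $\{x^i\}$ solves* (1).

ii) *The sequence $\{x^i\}$ has an accumulation point if and only if $X^*\ne\emptyset$. In that case a subsequence converges to $x^*$. If $X^*$ is nonempty and bounded, then $\operatorname{dist}(x^i,X^*)\to0$.*

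iii) *The sequence $\{c_k\}$ is eventually constant if and only if* (1) *has a solution and a Lagrange multiplier $\lambda$. In that case $c_k\le(\lambda+D^2+2)^2$ and $x^i\to x^*$.*

iv) *More generally, $x^i\to x^*$ whenever $X^*\ne\emptyset$ and $\omega(\mu_{k+1})=o(\mu_k)$.*

Proof. Assertion i) follows from Lemma 2. Since $x^*$ is the only solution of norm at most $D$, it also follows that any subsequence with $\limsup|x^i|\le D$ converges to $x^*$.

Every term of level $j$ has norm at most $|y^{j,j}|$, and the levels tend to infinity. Thus Lemma 3 proves iv). If a multiplier exists, then $\omega(\mu_{k+1})\le\lambda\mu_k^2$, so iii) follows from iv) and Lemma 1.

For ii), necessity follows from i). Let $X^*\ne\emptyset$. If $\{c_k\}$ is eventually constant, apply iii). Otherwise $c_k\to\infty$, and the terms $u^j$ of Lemma 4 converge to $x^*$.

Finally, the convex function

$$e(x)=\max\{f(x)-f^*,F(x),0\}$$

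has zero set $X^*$. If this set is nonempty and bounded, all level sets of $e$ are bounded. By Lemma 2, $e(x^i)\to0$. Hence $\{x^i\}$ is bounded, and i) gives $\operatorname{dist}(x^i,X^*)\to0$. ■

Coercivity of $f$ and the Slater condition imply that a solution and a multiplier exist. The setting of [14] is therefore a special case of iii).

COROLLARY 6. *Let $X^*\ne\emptyset$ and $\mu_k=2^{-k!}$.*

i) *Suppose that, for some $\gamma>0$ and $\alpha\in(0,1]$,*

$$\operatorname{dist}(x,X^*)\le\gamma\, e(x)^\alpha\quad\text{whenever }|x-x^*|\le1. \tag{11}$$

*Then $x^i\to x^*$. This holds, in particular, if $f$ and $F$ are subanalytic.*

ii) *Suppose that $|f|$ and $|F|$ grow at most polynomially. Then $e(y^{k,k})\le\varepsilon$ from some iteration on, and that iteration is completed within*

$$O\bigl(\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^4\bigr)$$

*oracle calls as $\varepsilon\to0$. If* (11) *also holds, the same is true of $|y^{k,k}-x^*|\le\varepsilon$. The constants depend on the problem.*

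Proof. A minimizer in (9) has $e(x)\le\delta$. Since $f$ is locally Lipschitz, (11) gives $\omega(\delta)=O(\delta^\alpha)$. As $\mu_{k+1}=\mu_k^{k+1}$, Theorem 5 iv) applies, and moreover $\theta_k=O(\mu_k)$.

The Łojasiewicz inequality [3, Theorem 6.4] states that if $\varphi,\psi$ are continuous subanalytic functions on a compact subanalytic set and $\varphi^{-1}(0)\subset\psi^{-1}(0)$, then $|\psi|\le\gamma|\varphi|^\alpha$ for some $\gamma,\alpha>0$. For subanalytic $f$ and $F$ this gives (11). Assertion i) is proved.

By (7), $e(y^{k,k})=O(\mu_k)$. Under (11), the projection $\hat y$ of $y^{k,k}$ on $X^*$ satisfies $|y^{k,k}-\hat y|=O(\mu_k^\alpha)$. Since $x^*$ is the projection of the origin on $X^*$, Lemma 3 gives

$$|\hat y-x^*|^2\le|\hat y|^2-D^2=O(\mu_k^\alpha).$$

Hence $|y^{k,k}-x^*|=O(\mu_k^{\alpha/2})$.

Let $L=\log(1/\varepsilon)$. In either case, accuracy $\varepsilon$ holds from an index $k$ with $(k-1)!=O(L)$. For this index, $k=O(\log L)$ and $\log(1/\nu_k)=O(L\log^3L)$.

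By Lemma 1, polynomial growth and (6), a call of $M$ in iteration $l$ costs $O(\log(1/\nu_l))$ oracle calls. These logarithms at least double from one iteration to the next. Iteration $l$ calls $M$ exactly $l+1$ times, plus once for each squaring of $c$. Up to iteration $k$ there are $\log_2\log_2c_k=O(\log L)$ squarings. The total cost is therefore $O(L\log^4L)$. ■

## 4. Convergence of the whole sequence

Since $\omega(\delta)\to0$, each solvable problem satisfies the condition of Theorem 5 iv) for some sequence $\{\mu_k\}$. We now ask whether a single method can converge on all such problems. Let $\mathcal C(n,d)$ be the class of solvable problems (1) in $R^n$ with $\dim S=d$.

For the positive result we choose the parameters from oracle data.

**Adaptive rule.** Fix a dense sequence $\{w^l\}$ in $R^n$ and put $\mu_1=1/2$. Given $\mu_k$, consider the sets

$$K_m=\{x:|x|\le k,\ \ F(w^l)+\langle g_F(w^l),x-w^l\rangle\le1/m\ \text{ for } l\le m\}.$$

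Find the first integer $m\ge\mu_k^{-2}$ for which one of the following holds, and set $\mu_{k+1}=1/m$:

(a) every point of $K_m$ is within $\mu_k^2$ of a feasible point $w^l$ with $l\le m$;

(b) there is a line such that every point of $K_m$ is within $\mu_k^2$ of it.

Both are semialgebraic conditions on the collected data and need no further oracle calls. We claim that the search ends only when $d\in\{0,1,n\}$.

For the negative results we allow a stronger oracle. A *method* knows $n$, $d$ and $f$. At a query point $x$ it receives the germ of $F$ at $x$, so two functions give the same answer if they agree near $x$. Its queries and outputs are determined by the earlier answers and a random seed, and for each problem they are measurable in the seed. Each output is preceded by finitely many queries. Computation and memory are unrestricted.

The difficult constraints are built as follows. A *list* $\mathcal L$ is a nonempty finite or countable family of pairs $(a,A)$, with weights $a\in(0,1]$ and closed convex sets $A\subset R^n$. We require that the sets have a common point, that each meets the closed unit ball, and that only finitely many weights exceed any given positive number. Put

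$$H_{\mathcal L}(u)=\sup_{(a,A)\in\mathcal L}a\operatorname{dist}(u,A)^2,\qquad F_{\mathcal L}(x)=\min_u\{H_{\mathcal L}(u)+\tfrac12|u-x|^2\}. \tag{12}$$

LEMMA 7. *The function $F_{\mathcal L}$ is convex and nonnegative, and has a Lipschitz gradient. Its zero set $S_{\mathcal L}$ is the intersection of the sets in $\mathcal L$. There is a positive continuous function $\eta$ on $R^n\setminus S_{\mathcal L}$ with the following property: if a list $\mathcal L'$ differs from $\mathcal L$ only in pairs of weight at most $\eta(x)$, then $F_{\mathcal L'}=F_{\mathcal L}$ near $x$.*

Proof. The function $H=H_{\mathcal L}$ is convex, has zero set $S_{\mathcal L}$, and satisfies $0\le H\le\operatorname{dist}(\cdot,S_{\mathcal L})^2$. The first assertions are standard properties of its Moreau envelope $F_{\mathcal L}$.

The minimizer $u(x)$ in (12) is continuous in $x$, and $x-u(x)\in\partial H(u(x))$. On $S_{\mathcal L}$ we have $\partial H=\{0\}$. Thus $x\notin S_{\mathcal L}$ implies $H(u(x))>0$. Set

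$$\eta(x)=\frac{H(u(x))}{2(1+|u(x)|)^2}.$$

For $v$ near $u(x)$, all terms of weight at most $\eta(x)$ are bounded by $\eta(x)(1+|v|)^2<H(v)$. Hence $H_{\mathcal L'}=H$ near $u(x)$.

For $x'$ near $x$, the point $u(x')$ is therefore a local minimizer of $H_{\mathcal L'}+\frac12|\cdot-x'|^2$. By convexity it is a global minimizer, so the two envelopes agree at $x'$. ■

Now fix $2\le d\le n-1$, an objective $f$ and a method. We use two kinds of sets:

- *cylinders* $Z\times[-1,1]^{d-2}\times\{0\}^{n-1-d}\times R$, whose *base* $Z\subset R^2$ is a rational polyhedron containing the origin;
- *slabs* $R^{n-1}\times I$, where $I\subset[0,1]$ is a closed interval with rational endpoints.

There are countably many finite lists of such sets with rational weights. For each of these lists and each $N$, the last coordinate of the method's $N$-th query has at most countably many atoms. Choose $b\in(0,1)$ different from all these atoms. Choose rational intervals $I_l\subset[0,1]$, $l\ge1$, with intersection $\{b\}$.

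A list is *admissible* if it consists of all the pairs $(2^{-l},R^{n-1}\times I_l)$ and of cylinders with rational weights. It is *short* if, in addition, it has finitely many cylinders. If the bases of an admissible list have intersection $Z_\infty$, then

$$S_{\mathcal L}=Z_\infty\times[-1,1]^{d-2}\times\{0\}^{n-1-d}\times\{b\}. \tag{13}$$

This set has dimension $d$ whenever $Z_\infty$ has an interior point.

Let $s^i$ be the $i$-th output if the method outputs numbers, and its first coordinate if it outputs points. For an open interval $J$, let $E(J)$ be the event that $s^i\in J$ infinitely often. We write $\Pr_{\mathcal L}$ for probability when the constraint function is $F_{\mathcal L}$.

LEMMA 8. *Let $\mathcal L\subset\mathcal L'$ be admissible lists, with $\mathcal L$ short. Let $J$ be an open interval and let $m\ge1$. There are $a>0$ and a short list $\mathcal L^+$, with $\mathcal L\subset\mathcal L^+\subset\mathcal L'$, such that*

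$$\Pr\nolimits_{\mathcal L''}(s^i\in J\text{ for some }i\ge m)\ge\Pr\nolimits_{\mathcal L'}(E(J))-1/m$$

*for every admissible $\mathcal L''$ obtained from $\mathcal L^+$ by adding pairs of weight at most $a$.*

Proof. We first show that, almost surely, all queries in the run on $\mathcal L'$ are infeasible. Suppose that the $N$-th query is the first feasible one. By (13), its last coordinate is $b$. By Lemma 7, some finite sublist of $\mathcal L'$ gives the same answers to the preceding queries. With the same seed, the method makes the same $N$-th query on that sublist. By the choice of $b$, this has probability zero for each finite sublist and each $N$. There are countably many such choices, so the claim follows.

On $E(J)$, consider the queries made before the first output with $i\ge m$ and $s^i\in J$. They are finite in number, so the function $\eta$ associated with $\mathcal L'$ is almost surely bounded away from zero on them. Choose $a>0$ so that, with probability at least $\Pr_{\mathcal L'}(E(J))-1/m$, the event $E(J)$ occurs and $\eta\ge a$ at all these queries.

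Let $\mathcal L^+$ consist of $\mathcal L$ and the pairs of $\mathcal L'$ with weight greater than $a$. Then $\mathcal L''$ differs from $\mathcal L'$ only in pairs of weight at most $a$. On the event just described, Lemma 7 shows that the two runs agree up to the output in question. ■

We apply Lemma 8 through the following *gluing construction*. Start with a short list. At stage $m=1,2,\dots$, extend the current short list to an admissible list $\mathcal L'_m$ and choose an interval $J^m$. Take the list $\mathcal L^+$ of Lemma 8 as the next short list. Keep all weights introduced later below both $1/m$ and the number $a$ of that lemma.

The union $\mathcal L_\infty$ of the short lists is admissible. The events "$s^i\in J$ for some $i\ge m$" decrease to $E(J)$. Therefore

$$J^m=J\ \text{ and }\ \Pr\nolimits_{\mathcal L'_m}(E(J))\ge q\ \text{ for infinitely many }m\quad\Longrightarrow\quad\Pr\nolimits_{\mathcal L_\infty}(E(J))\ge q. \tag{14}$$

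THEOREM 9. *A method that converges to a solution of every problem in $\mathcal C(n,d)$ exists if and only if $d\in\{0,1,n\}$. More precisely:*

i) *If $d\in\{0,1,n\}$, then on every problem in $\mathcal C(n,d)$ the adaptive rule is well defined, and the algorithm using it gives $x^i\to x^*$.*

ii) *Let $2\le d\le n-1$ and $p>0$. For every method there is a problem in $\mathcal C(n,d)$ on which its outputs converge to a solution with probability less than $p$. In this problem $f$ is coercive, $S$ is compact, and $f$ and $F$ have Lipschitz gradients.*

iii) *Let $2\le d\le n-1$ and $p>0$. For every method that outputs numbers there is a problem in $\mathcal C(n,d)$ on which these numbers converge to $f^*$ with probability less than $p$. In this problem $f$ is linear, $S$ is unbounded, and $F$ has a Lipschitz gradient.*

Proof. i) The linearizations of $F$ at the points $w^l$ have supremum $F$, since these points are dense and subgradients are locally bounded. For fixed $k$, the compact sets $K_m$ therefore decrease to $S_k=\{x\in S:|x|\le k\}$. For large $m$ they lie within $\mu_k^2/2$ of $S_k$, and they are empty if $S_k$ is empty.

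If $d\le1$, then (b) eventually holds. If $d=n$, the feasible points $w^l$ are dense in $S$, so (a) eventually holds. Thus the rule is well defined, and it satisfies (3).

If $X^*=\{x^*\}$, convergence follows from Theorem 5 ii). Otherwise fix a solution $x'\ne x^*$ with $|x'-x^*|\le1$, and let $\ell$ be the line through $x^*$ and $x'$. The convex function $f$ equals $f^*$ on $[x^*,x']$, so $f\ge f^*$ on all of $\ell$.

Let $k\ge D+1$, and let $x$ attain the minimum defining $\omega(\mu_{k+1})$. The points $x,x^*,x'$ belong to the set $K_m$ at which the rule stopped. In case (a), $x$ is within $\mu_k^2$ of $S$. In case (b), the three points are within $\mu_k^2$ of one line, so their triangle has area $O(\mu_k^2)$. Its base $[x^*,x']$ is fixed, whence $\operatorname{dist}(x,\ell)=O(\mu_k^2)$.

In both cases, local Lipschitz continuity gives $f(x)\ge f^*-O(\mu_k^2)$. Hence $\omega(\mu_{k+1})=O(\mu_k^2)$, and Theorem 5 iv) applies.

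ii) Take $f(x)=-x_2+(|x|-n)_+^2$. It is convex and coercive, has a Lipschitz gradient, and equals $-x_2$ on $[-1,1]^n$. Suppose that the method succeeds with probability at least $p$ on every problem of the stated kind.

All bases in this part are rational convex polygons in $[-1,1]^2$ that contain $\Pi_*=[-1,1]\times[-1,0]$. We call the second coordinate the height. We prove the following by induction on $r\ge0$.

*Claim A($r$). Let $\Pi$ be such a polygon, and let $v\in[-1,1]^2$ be a rational point strictly higher than every point of $\Pi$. Let $\mathcal L$ be a short list all of whose bases contain $\Pi\cup\{v\}$. Let $J$ be an open interval containing $v_1$, and let $a,\varepsilon>0$. By adding cylinders of weight at most $a$ whose bases contain $\Pi$, one can extend $\mathcal L$ to an admissible list with $\Pr(E(J))\ge rp-\varepsilon$.*

The case $r=0$ is trivial. Let $r\ge1$. All new weights below are taken to be at most $a$.

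Add the cylinder with base $Z=\operatorname{conv}(\Pi\cup\{v\})$. The point $v$ is the unique highest point of $Z$. We can therefore choose a rational height $h<v_2$, strictly above $\Pi$, such that all points of $Z$ of height at least $h$ have first coordinate in $J$.

The polygon $Z$ has interior points of height $h$. So it contains a rectangle $J'\times[h,h_0]$, where $J'\subset J$ is an open interval and $h_0>h$ is rational. Choose an integer $Q\ge2/\varepsilon$, open intervals $J_1,\dots,J_Q\subset J'$ with disjoint closures, and rational points $t_j\in J_j$. Choose rational heights $h_0>h_1>\cdots$ tending to $h$, and put

$$\Pi_m=Z\cap\{x_2\le h_m\}.$$

Run the gluing construction, with $j=j(m)$ cycling through $1,\dots,Q$. Before stage $m$, every base in the current list contains $\Pi_{m-1}$. In particular, it contains $\Pi_m$ and the higher point $(t_j,h_{m-1})$. Apply Claim A($r-1$) to this polygon and this point, with interval $J^m=J_j$ and error $\varepsilon/2$, to obtain $\mathcal L'_m$. All new bases contain $\Pi_m$, so the construction can continue. By (14), the resulting list $\mathcal L_\infty$ satisfies

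$$\Pr(E(J_j))\ge(r-1)p-\varepsilon/2,\qquad j=1,\dots,Q.$$

The intersection of its bases lies between $Z\cap\{x_2\le h\}\supset\Pi$ and $Z$. Hence the feasible set is compact and has dimension $d$. Every solution has height at least $h$, and so has first coordinate in $J$.

Let $W$ be the event that the outputs converge to a solution of this problem. Then $\Pr(W)\ge p$ and $W\subset E(J)$. The events $W\cap E(J_j)$ are pairwise disjoint, so one of them has probability at most $1/Q\le\varepsilon/2$. For that $j$,

$$\Pr(E(J))\ge\Pr(W\cup E(J_j))\ge p+(r-1)p-\varepsilon .$$

This proves the claim.

Apply it to the list consisting of the slabs alone, with $\Pi=\Pi_*$, $v=(0,1)$, $J=R$ and $rp-\varepsilon>1$. We obtain a probability greater than 1, a contradiction.

iii) Take $f(x)=-x_2$, and suppose again that the probability of success is always at least $p$. Fix an integer $Q\ge1/p$. We use the bases

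$$Z_*=\{x_1\ge0,\ x_2\le Q\},\qquad Z_{m,h}=\{x_2\le h+x_1/m\},\quad m=1,2,\dots,\ \ h=0,\dots,Q.$$

All of them contain the quadrant $\{x_1\ge0,\ x_2\le0\}$, so all feasible sets below have dimension $d$. Put $U_r=(-\infty,\,r-Q+\frac12)$. We prove the following for $r=0,\dots,Q$.

*Claim B($r$). Consider a short list whose bases are $Z_*$ and some of the $Z_{m,h}$, and let $a>0$. By adding cylinders of weight at most $a$ with bases $Z_{m,h}$, $h\ge Q-r$, one can extend it to an admissible list with $\Pr(E(U_r))\ge(r+1)p$.*

All bases of the short list contain $(x_1,Q)$ for large $x_1$. Its problem is thus solvable with $f^*=-Q$, which proves B(0).

For $r\ge1$, run the gluing construction with $J^m=U_{r-1}$ and all new weights at most $a$. At stage $m$, first add the cylinder with base $Z_{m,Q-r}$ to the current short list. Then obtain $\mathcal L'_m$ from B($r-1$). By (14), the resulting list satisfies $\Pr(E(U_{r-1}))\ge rp$.

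Its feasible points have $x_2\le Q-r$, since all the bases $Z_{m,Q-r}$ occur. Only finitely many of its bases have $h<Q-r$, so $(x_1,Q-r)$ belongs to every base when $x_1$ is large. The problem is therefore solvable, with $f^*=r-Q$.

The event $s^i\to r-Q$ has probability at least $p$ and is disjoint from $E(U_{r-1})$. Both events are contained in $E(U_r)$. This proves B($r$). Finally, B($Q$) gives a probability of at least $(Q+1)p>1$, a contradiction. ■

Theorem 9 shows that Theorem 5 ii) has the best possible form when $n\ge3$. For bounded $X^*$, the conclusion $\operatorname{dist}(x^i,X^*)\to0$ cannot be replaced by convergence to a solution, for any method. For general solvable problems, no method can guarantee $\operatorname{dist}(x^i,X^*)\to0$, or a bounded sequence whose accumulation points are all solutions. For linear $f$, either guarantee would give $f(x^i)\to f^*$, contrary to Theorem 9 iii).

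In our constructions $S=\operatorname{argmin}F$. The negative results therefore also apply to convex bilevel minimization with a local oracle.

## 5. Examples

The first example is a variant of Duffin's classical example of a duality gap. In $R^2$ let

$$f(x)=-x_2,\qquad F(x)=|x|-x_1 .$$

Then $S=X^*=\{x_1\ge0,\ x_2=0\}$ and $f^*=0$. At $x=(t^3,t)$, $t>0$, we have $F(x)\le1/(2t)$ and $f(x)=-t$. Thus every $P(\cdot,c)$ is unbounded below, and there is no multiplier. Moreover, $e(x)\to0$ does not imply that $x$ approaches $X^*$.

If $|x|\le1$ and $F(x)\le\delta$, then $x_2^2=F(x)(|x|+x_1)\le2\delta$. Hence $\omega(\delta)\le\sqrt{2\delta}$. By Theorem 5 iv), the algorithm with the standard parameters converges to $x^*=0$.

The second example shows that the plain regularized penalty method, with parameters fixed in advance, does not have property ii) of Theorem 5. Let $\tilde c_k>0$ and $\tilde\mu_k\downarrow0$ be arbitrary. Choose positive integers $m_k\to\infty$ with $\tilde\mu_km_k^2\to0$. Then choose nonincreasing $a_m\in(0,1]$ such that $\tilde c_ka_{m_k+1}\le1/k$ for all $k$. In $R^2$ let

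$$f(x)=-x_2,\qquad F(x)=\sup_m a_m(x_2-x_1/m)_+ .$$

Here $S=\{x_2\le\min\{0,x_1\}\}$, $f^*=0$ and $x^*=0$. Since $F(m,1)\le a_{m+1}$,

$$\min_xT(x;\tilde c_k,\tilde\mu_k)\le-1+1/k+\tilde\mu_k(m_k^2+1)\to-1 .$$

So no accumulation point of the minimizers of $T(\cdot\,;\tilde c_k,\tilde\mu_k)$ is a solution. On the same problem, our algorithm has a subsequence converging to $x^*$ for every choice of parameters satisfying (3). With the adaptive rule, its whole sequence converges.
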